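# THE SEARCH CEILING: HOW TOLERANCE BANDS FREEZE DEGREE-PRESERVING REWIRING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graphs with prescribed metrics are usually generated by edge swaps: some metrics are brought into tolerance bands and held there while the rest are adjusted or randomized. Recent experiments find that learned policies fall short of search guided by exact metric evaluations. We prove that such search has a ceiling of its own, at bounded degree and at tolerances independent of the number of vertices $N$. (1) Bands on clustering, assortativity and spectral gap can shatter the admissible graphs into superpolynomially many components, even under moves that change linearly many edges. A feasible modularity target can then be out of reach of every search that respects the bands. (2) For a suitable joint degree distribution, holding mean clustering within $\varepsilon$ of its maximum conserves modularity up to $O(\varepsilon^{1/3})$, from every start and for all time. (3) For every $d\ge3$, no family of moves of size $o(N)$ is ergodic for all $d$K ensembles. This proves a statement that Orsini et al. (2015) record as widely believed for $d=3$. The mechanism is that a few scalar metrics can force a graph to encode an approximate action of $\mathrm{SL}_3(\mathbb Z)$, which Kazhdan's property (T) then prevents from drifting.

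## 1 INTRODUCTION

Rewiring is the standard way to produce a graph with prescribed structure. Null models are sampled by swapping edges while chosen statistics stay fixed (Mahadevan et al., 2006; Orsini et al., 2015), and controlled experiments vary one metric while the others stay in narrow bands. Both uses assume that small moves can cross the set of admissible graphs.

**The problem.** Anonymous (2026) benchmark this task for five metrics: clustering $C$, mean path length $\langle\ell\rangle$, modularity $Q$, spectral gap $\lambda_2$ and assortativity $r$. Their learned policies stay well below greedy search with exact evaluations, and they prove that bounded-radius scorers can fail to rank two swaps. They also report many targets that no solver reaches, about nine tenths of which their infeasibility certificate leaves unexplained. A more basic question remains. If evaluations were free and time unlimited, would search that respects the constraints reach every feasible target?

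**A ceiling on search.** We show that it would not. The obstruction survives the usual remedies: tolerances in place of exact constraints, larger moves, and deeper lookahead. It arises because the admissible set is disconnected, so no amount of information removes it.

**Contributions.**

1. **Shattering for the benchmark's own metrics** (Theorem 1), with a feasible target that defeats lookahead of linear depth (Corollary 1).
2. **A conservation law** (Theorem 2): constraints with locally computable increments can fix modularity along every trajectory.
3. **The ergodicity threshold of the $d$K hierarchy** (Corollary 2): swaps connect every 2K ensemble, and adding the single number $C$ can destroy connectivity.
4. **Two tools** (§6): near-equality in $r\le1-\lambda_2$ as a source of per-vertex constraints, and a rigidity estimate whose error does not grow with the length of a trajectory.

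## 2 RELATED WORK

**Connectivity of constrained ensembles.** Swaps connect all graphs with a given joint degree matrix (Czabarka et al., 2015). Nishimura (2017) gives small disconnected examples with exact triangle counts. The closest result is that of Preti et al. (2023): for each $q$, some bipartite ensemble with fixed degrees and an exact number of 4-cycles requires moves of size $q$. Their degrees grow with $q$ and their constraint has no tolerance. Here the maximum degree and the tolerances are fixed, while the required move size is linear in $N$.

**Targeting rewiring.** Foster et al. (2010) observe hysteresis in clustering-biased rewiring. Orsini et al. (2015) report that 3K-targeting fails to converge, and note that the expected non-ergodicity of all 3K swap operations lacks a proof. Exact 3K realization is NP-hard (Devanny et al., 2016). Our results need no complexity assumption and concern feasible targets.

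**Approximate actions of Kazhdan groups.** Kun (2016) improves nearly invariant sets using property (T), and Kun & Thom (2019) apply this to the graph of an almost automorphism. Our Lemma 4 is their idea in a quantitative form for two different approximate actions, proved from the sum-of-squares identity of Ozawa (2016). Near-coverings were studied by Dinur & Meshulam (2022), and playing a deformation against rigidity is familiar from operator algebras (Popa, 2007). We add control along arbitrarily long paths, and encodings that make ordinary network metrics enforce the group relations.

## 3 PROBLEM SETUP

**Metrics.** Graphs are simple, with $N$ vertices, $m$ edges and degrees $d_v\ge2$. The *volume* of a vertex set is its degree sum. $C$ is mean local clustering, $r$ is the correlation of the degrees at the two ends of an edge, and $\lambda_2$ is the second-smallest normalized-Laplacian eigenvalue. $Q$ is the maximum over partitions of the fraction of edges inside classes minus $\sum_c p_c^2$, where $p_c$ is the volume fraction of class $c$. Given targets $m_k^\star$ and tolerances $\varepsilon_k$, the residual is $W(G)=\max_k|m_k(G)-m_k^\star|/\varepsilon_k$. The target is *satisfied* when $W\le1$.

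**Null models.** The *joint degree matrix* (2K) counts the edges between each pair of degrees. The 2.1K ensemble fixes this matrix and $C$. The $d$K ensemble fixes the counts of connected induced subgraphs on at most $d$ vertices, labelled by their degrees in the whole graph.

**Moves.** Write $\operatorname{dist}(G,H)=|E(G)\triangle E(H)|$. A double-edge swap has distance 4.

**Definition 1 (Linked and separated graphs).** *Let $\mathcal B$ be a set of graphs on the same $N$ vertices. Two members are $\varepsilon$-linked if a sequence in $\mathcal B$, of any length, joins them with consecutive distances at most $\varepsilon N$. A family is $\varepsilon$-separated if no member is $\varepsilon$-linked to an isomorphic copy of another.*

## 4 THE SEARCH CEILING

**Theorem 1 (Tolerance bands shatter).** *There are constants $\varepsilon,c\in(0,1)$ and $d_{\max}$ such that, for infinitely many $N$, some $N$-vertex graph $G^\star$ of maximum degree at most $d_{\max}$ has the following property. Let $\mathcal B$ consist of the graphs with the degrees of $G^\star$ whose $C$, $r$ and $\lambda_2$ are each within $\varepsilon$ of those of $G^\star$. Every graph in $\mathcal B$ has $\lambda_2\ge\varepsilon$, and there is a family $\mathcal F\subseteq\mathcal B$ such that:*

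*(i) $\mathcal F$ is $\varepsilon$-separated and $|\mathcal F|\ge\exp\big(c(\log N/\log\log N)^2\big)$.*

*(ii) Its members have the same $C$ and $r$ as $G^\star$, and $\lambda_2$ within $\varepsilon/4$ of $\lambda_2(G^\star)$. Among themselves they have equal $\langle\ell\rangle$, equal $Q$, and $\lambda_2$ equal to within $1/N$.*

*(iii) Every graph $\varepsilon$-linked to a member of $\mathcal F$ has $Q\le Q(G^\star)-c$.*

The proof is in Appendix C. By (i) and (ii), a band of small fixed width on all five metrics can have superpolynomially many components. Part (iii) turns the components into traps.

**Corollary 1 (Exact evaluation does not suffice).** *Target the values $(C,Q,\lambda_2,r)$ of $G^\star$, with $\varepsilon_Q=c/2$ and the other three tolerances equal to $\varepsilon c/4$. Start from any $G\in\mathcal F$.*

*(i) A search that looks ahead at most $\varepsilon N/4$ swaps, and commits only to states with $W\le2W(G)$, never satisfies the target.*

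*(ii) A swap chain that is reversible for $\pi\propto e^{-\beta NW}$, with $\beta\ge(d_{\max}+1)\log N$, satisfies the target within $T$ steps with probability at most $TN^{-N}$.*

*Proof.* We have $W(G)\le2/c$, and every graph outside $\mathcal B$ has $W>4/c$. The committed states in (i) are therefore $\varepsilon$-linked to $G$, and Theorem 1(iii) applies. In (ii) the chain must leave $\mathcal B$ to succeed. By reversibility, it occupies a given $H\notin\mathcal B$ at a given time with probability at most $\pi(H)/\pi(G)\le e^{-\beta N}$. There are at most $N^{d_{\max}N}$ such graphs. □

Both $G$ and $G^\star$ are expanders, so $\langle\ell\rangle$ can be added to the target with a tolerance of order $\log N$.

## 5 LOCAL CONSTRAINTS CAN CONSERVE MODULARITY

The swap $(a,b),(c,d)\to(a,d),(c,b)$ changes $r$ in proportion to $(d_a-d_c)(d_d-d_b)$ (Anonymous, 2026, Lemma 1). The swaps that keep $r$ fixed are therefore exactly those that preserve the joint degree matrix. Under these swaps, one band on $C$ can freeze the entire graph.

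**Theorem 2 (Conservation law).** *There are a finite connected graph $B^+$ and a constant $\kappa$ with the following properties. Let $\mathcal J_n$ consist of the graphs with the degrees and joint degree matrix of $n$ disjoint copies of $B^+$. The maximum of $C$ on $\mathcal J_n$ is $C^\star=C(B^+)$. For $0<\varepsilon\le1/\kappa$, let $\mathcal B=\{G\in\mathcal J_n:C(G)\ge C^\star-\varepsilon\}$.*

*(i) Any two $\varepsilon$-linked graphs $G,H\in\mathcal B$ satisfy $|Q(G)-Q(H)|\le\kappa\varepsilon^{1/3}$.*

*(ii) If $G$ is connected and $C(G)=C^\star$, then $\lambda_2(G)\ge1/\kappa$, and every graph $\varepsilon$-linked to $G$ is within distance $\kappa\varepsilon N$ of an isomorphic copy of $G$.*

*(iii) Fix $d$. For infinitely many $n$, there is an $\varepsilon$-separated family of $\exp\big(\Omega((\log N/\log\log N)^2)\big)$ such graphs $G$, all in one $d$K ensemble.*

The proof is in Appendix D. Combine (i) with the bound $\lambda_2\le1-Q$ of Anonymous (2026). From the $n$ disjoint copies, no in-band trajectory raises $\lambda_2$ above $1/n+\kappa\varepsilon^{1/3}$. Yet for the sizes in (iii), the band contains graphs with $\lambda_2\ge1/\kappa$.

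For $d\ge3$, a $d$K ensemble fixes both the joint degree matrix and $C$. Part (iii) therefore gives the following.

**Corollary 2 (No ergodic moves beyond 2K).** *There is $\varepsilon>0$ such that, for $d=2.1$ and for every integer $d\ge3$, there are $d$K ensembles of bounded degree and arbitrarily large $N$ that are not connected by moves changing at most $\varepsilon N$ edges, even up to isomorphism.*

## 6 WHY THE CEILING EXISTS: PINNING, LIFTING, AND RIGIDITY

### 6.1 Two global numbers constrain almost every vertex

Let $P$ be the random-walk operator, self-adjoint for $\langle f,g\rangle=\sum_vd_vf(v)g(v)$. Let $f$ be the degree function minus its volume-weighted mean. Then $r=\langle f,Pf\rangle/\|f\|^2$.

**Lemma 1 (Pinning).** *For a non-regular graph, the slack $\tau=1-\lambda_2-r$ is nonnegative, and*
$$\|Pf-(1-\lambda_2)f\|^2\le2\tau\|f\|^2.$$

*Proof.* On the complement of the constants, $(1-\lambda_2)-P$ has spectrum in $[0,2]$. Its square is therefore at most twice itself. □

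The inequality $\tau\ge0$ is Rayleigh's principle (cf. Golub & Jackson, 2012). We use its near-equality case, in which the sum of a typical vertex's neighbours' degrees is determined by its own degree. For suitably chosen degrees, that sum reveals which degrees occur among the neighbours.

### 6.2 Clustering enforces group relations

Treat degrees as colours. Pinning makes part of the graph nearly a lift of a fixed graph $B$, with one perfect matching over each edge of $B$. High clustering makes nearly all triangles of $B$ lift to triangles. We choose $B$ so that its triangles present $\mathrm{SL}_3(\mathbb Z)$. Every graph in the band then carries an approximate action of that group.

### 6.3 Errors do not accumulate

Along a trajectory, we maintain an approximate isomorphism between the initial and current actions. Each move damages it slightly, and property (T) repairs it to a quality that depends only on the band. Its domain might still shrink a little at each repair. However, the domain is nearly invariant, and a nearly invariant subset of an expander is almost empty or almost everything. Small changes cannot take it from one case to the other.

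## 7 DISCUSSION

**Is an unreached target infeasible?** Not necessarily. The target of Corollary 1 is attained exactly by $G^\star$, yet exhaustive exploration of the band from the given start misses it. For the same reason, long runs of in-band swaps do not by themselves certify that a null-model sample has forgotten its initial graph.

**Does locality make a constraint easy?** Anonymous (2026) suggest, on empirical grounds, that locally computable increments are not sufficient for amortization. Theorem 2 shows that they do not guarantee a connected band either. Both $\Delta C$ and $\Delta r$ are local, and holding the two metrics in place can prevent any substantial change in community structure.

## 8 LIMITATIONS

(1) The results are worst-case over degree sequences and targets. They do not show that the Watts–Strogatz benchmark is shattered. (2) The tolerances are independent of $N$ but very small, and the degree bounds are very large. (3) The starts in Theorem 1 are specially constructed, whereas Theorem 2(i) covers every start in its band. We do not estimate the relative sizes of the components. (4) A method that abandons the bands for linearly many steps can evade the obstruction.

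## A LIFTS

Throughout, $\kappa\ge1$ denotes a constant that may change from line to line. It never depends on $n$ or on the length of a path.

**The base graph.** The group $\Gamma=\mathrm{SL}_3(\mathbb Z)$ is finitely presented and has property (T) (Bekka et al., 2008). Take a finite connected two-dimensional simplicial complex with fundamental group $\Gamma$, and glue a new triangle along any edge that lies in none. Let $B$ be the graph of its barycentric subdivision. Then:

- $B$ is connected and $K_4$-free, and filling its triangles gives a complex with fundamental group $\Gamma$;
- every edge lies in a triangle, and every vertex lies in at least two;
- no two vertices lie in the same set of triangles.

**Lifts and actions.** In Appendices A and B, $A$ is any fixed finite connected graph whose filled triangles give fundamental group $\Gamma$. An *$n$-lift* $\Lambda$ has $n$ vertices of each colour $i\in V(A)$ and a perfect matching over each edge of $A$. Its *defect* $\operatorname{def}(\Lambda)$ counts pairs of a vertex $v$ and a triangle of $A$ at the colour of $v$ whose lift from $v$ does not close. The lift is *exact* if its defect is zero.

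Fix a root and a spanning tree of $A$. The tree lifts to $n$ disjoint *sheets*, indexed by the set $X$ of vertices of the root colour. Let $S$ be the set of oriented edges of $A$. Each $s\in S$ permutes $X$: its lift starting in sheet $x$ ends in sheet $sx$. This defines an action of the free group $\mathbb F$ on the edges of $A$, where reversal is inversion and paths compose from right to left.

The kernel of $\mathbb F\to\Gamma$ is normally generated by the tree edges and the triangles. Tree edges act trivially, and each triangle moves at most $\operatorname{def}(\Lambda)$ points. Hence, if $u,w\in\mathbb F$ have the same image in $\Gamma$,
$$|\{x:ux\ne wx\}|\le\kappa_{u,w}\operatorname{def}(\Lambda).\tag{1}$$
Exact lifts correspond to actions of $\Gamma$, and connected exact lifts to transitive actions.

In a graph coloured by $V(A)$, call a vertex *sound* if the colouring maps the subgraph induced on its closed neighbourhood isomorphically onto the corresponding subgraph of $A$.

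**Lemma 2 (Rounding to a lift).** *Let $H$ have bounded degree, $n$ vertices of each colour, and $z$ unsound vertices. Some lift $\Lambda$ with the same colouring has $\operatorname{dist}(H,\Lambda)+\operatorname{def}(\Lambda)\le\kappa z$, where $\kappa$ depends on $A$ and the degree bound.*

*Proof.* Keep the edges with two sound ends. Over each edge of $A$ they form a matching that misses at most $\kappa z$ vertices. Complete these matchings arbitrarily. All triangles close at any vertex whose closed neighbourhood in $H$ consists of sound vertices. □

The next count uses a standard device from subgroup growth (Lubotzky, 1995).

**Lemma 3 (Many exact lifts).** *Fix $n_0$. For infinitely many multiples $n$ of $n_0$, the group $\Gamma$ has $\exp\big(\Omega((\log n/\log\log n)^2)\big)$ non-isomorphic transitive actions on $n$ points. Any fixed element other than the identity has no fixed point in these actions once $n$ is large.*

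*Proof.* Let $q_0=(2n_0)^t$, and let $p_1,\dots,p_t$ be the first $t$ primes not dividing $q_0$. Reduction maps $\Gamma$ onto $\mathrm{SL}_3(\mathbb Z/q_0)\times\prod_i\mathrm{SL}_3(\mathbb F_{p_i})$. The diagonal sign matrices in the last $t$ factors form a copy of $\mathbb F_2^{2t}$, which has at least $2^{t^2}$ subspaces of dimension $t$.

Their preimages in $\Gamma$ have a common index $n$, divisible by $q_0$, with $2^t\le n\le e^{O(t\log t)}$. Each has at most $n$ conjugates, so they give at least $2^{t^2}/n$ non-isomorphic actions. All stabilizers consist of matrices congruent to the identity modulo $q_0$, which proves the last claim. □

## B RIGIDITY ALONG PATHS

Put $\Delta=\frac1{2|S|}\sum_{s\in S}(1-s)\in\mathbb R[\mathbb F]$. On any finite $\mathbb F$-set, with counting measure, $0\le\Delta\le1$ and
$$\langle g,\Delta g\rangle=\tfrac14\operatorname{avg}_s\|sg-g\|^2.$$
For a subset $Y$, write $\partial Y=\operatorname{avg}_s|sY\triangle Y|$.

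Ozawa (2016) proves the following. If $\Gamma$ has property (T) and $\mu$ is a finitely supported symmetric probability measure whose support generates $\Gamma$, then $(1-\mu)^2-\gamma(1-\mu)$ is a finite sum of hermitian squares in $\mathbb R[\Gamma]$ for some $\gamma>0$. Since $1-\mu$ is itself such a sum, we may take $\gamma<1$. Lifting to $\mathbb R[\mathbb F]$ gives
$$\Delta^2=\gamma\Delta+\sum_i\xi_i^*\xi_i+\omega,\qquad\omega\in\ker(\mathbb R[\mathbb F]\to\mathbb R[\Gamma]).\tag{2}$$

In a connected exact lift, $\omega$ acts as zero, so
$$\partial U\ge4\gamma\,|U|(n-|U|)/n\qquad(U\subseteq X).\tag{3}$$
Such a lift is an expander. Indeed, if $e$ edges leave a vertex set $Y$, then $Y$ splits at most $e$ sheets, and the set $U$ of sheets inside $Y$ has $\partial U\le\kappa e$. By (3),
$$e\ge\min(|Y|,|Y^c|)/\kappa.\tag{4}$$

Given two lifts with sheet set $X$, let $\mathbb F$ act on $X\times X$ through the first lift on the first coordinate and the second lift on the second. A *partial bijection* is a subset of $X\times X$ with at most one element in each row and column.

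**Lemma 4 (Repair).** *Suppose both lifts have defect at most $D$. For every partial bijection $F$, there is a partial bijection $F^*$ with $\partial F^*\le\kappa D$ and $|F^*\triangle F|\le\kappa\,\partial F$.*

*Proof.* Put $b=\partial F$, $g_t=(1-\Delta)^t\mathbf 1_F$ and $e_t=\langle g_t,\Delta g_t\rangle$, so that $e_0=b/4$.

*Smoothing.* By (2),
$$e_{t+1}\le e_t-\langle g_t,\Delta^2g_t\rangle\le(1-\gamma)e_t+\big|\langle\mathbf 1_F,(1-\Delta)^t\omega(1-\Delta)^t\mathbf 1_F\rangle\big|.$$
The element $(1-\Delta)^t\omega(1-\Delta)^t$ is a finite linear combination of differences $u-w$ of words equal in $\Gamma$. Since $F$ is a partial bijection, (1) shows that $uz=wz$ for all but $\kappa_tD$ points $z\in F$. Therefore
$$e_t\le(1-\gamma)^tb/4+\kappa_tD,\qquad\|g_t-g_0\|\le\sum_{j<t}\sqrt{e_j}\le\sqrt b/\gamma+\kappa_t\sqrt D.$$
The set $E=\{|g_t-g_0|\ge1/4\}$ thus has size at most $32b/\gamma^2+\kappa_tD$.

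*Rounding.* For $\theta\in[1/2,3/4]$, let $F_\theta=\{g_t>\theta\}$. The function $g_t$ is an average of indicators of partial bijections, so its row and column sums are at most 1. Hence $F_\theta$ is a partial bijection. Also $F_\theta\triangle F\subseteq E$.

Let $\hat g$ be $g_t$ truncated to $[1/2,3/4]$. For each $s$, at most $2|E|+|sF\triangle F|$ points $z$ have $\hat g(sz)\ne\hat g(z)$. Cauchy–Schwarz gives
$$\int_{1/2}^{3/4}\partial F_\theta\,d\theta=\operatorname{avg}_s\|s\hat g-\hat g\|_1\le\sqrt{4e_t(2|E|+b)}.$$
Some $\theta$ therefore satisfies
$$(\partial F_\theta)^2\le64\big(65b/\gamma^2+\kappa_tD\big)\big((1-\gamma)^tb/4+\kappa_tD\big).$$
Fix $t$ with $1040(1-\gamma)^t/\gamma^2\le1/4$. Then, for a constant $\kappa_1$,
$$\partial F_\theta\le b/2+\kappa_1D,\qquad|F_\theta\triangle F|\le\kappa_1(b+D).$$

*Iteration.* Repeat this step while the boundary exceeds $4\kappa_1D$. Each repetition multiplies the boundary by at most $3/4$, and the number of points it changes is at most $\kappa$ times the current boundary. The process stops because there are finitely many subsets. The total change is a geometric sum bounded by $\kappa b$. □

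A *$D$-path* is a sequence of lifts $\Lambda_0,\dots,\Lambda_J$ with common sheet set $X$ and defects at most $D$, such that each permutation $s$ changes at no more than $D$ points per step.

Small edits give small steps. If two lifts with the same $X$ differ in at most $t$ edges and vertex colours, then each $s$ differs at no more than $\kappa t$ points. This is because $sx$ is found by following a path of bounded length from $x$.

**Proposition 1 (No drift).** *There is $\kappa$ such that every $D$-path with $D\le n/\kappa$ satisfies the following.*

*(a) If $\Lambda_0$ is exact and connected, then $\Lambda_J$ is within distance $\kappa D$ of a colour-preserving copy of $\Lambda_0$. If $\Lambda_J$ is also exact, the two actions are isomorphic.*

*(b) In all cases, $|Q(\Lambda_0)-Q(\Lambda_J)|\le\kappa(D/n)^{1/3}$.*

*Proof.* We construct partial bijections $F_j$ between $\Lambda_0$ and $\Lambda_j$, starting from the identity. Replacing $\Lambda_j$ by $\Lambda_{j+1}$ raises $\partial F_j$ by at most $2D$. Apply Lemma 4 to obtain $F_{j+1}$. Its bound on the new boundary does not depend on the old boundary, so, uniformly in $j$,
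$$\partial F_j\le\kappa D,\qquad|F_{j+1}\triangle F_j|\le\kappa D.$$
The domains $U_j$ of the $F_j$, with boundaries measured in $\Lambda_0$, satisfy
$$U_0=X,\qquad\partial U_j\le\kappa D,\qquad|U_{j+1}\triangle U_j|\le\kappa D.\tag{5}$$
Mapping sheets to sheets by $F_J$ preserves all but $\kappa D$ of the edges that meet the sheets in $U_J$.

(a) By (3) and (5), each $U_j$ has size at most $\kappa D$ or at least $n-\kappa D$. When $D/n$ is small, one step cannot pass between these ranges. Hence $|U_J|\ge n-\kappa D$, and extending $F_J$ to a bijection proves the first claim.

If both ends are exact, apply Lemma 4 to $F_J$ with defect bound zero. The result is invariant, and it is nonempty because at most $\kappa D$ points change. By transitivity it is an isomorphism of actions.

(b) Put $\eta=\kappa_0(D/n)^{1/3}$ for a large constant $\kappa_0$. We may assume $0<\eta\le1$. Choose a partition $\mathcal P$ of $X$ that minimizes
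$$\sum_{Y\in\mathcal P}\big(\partial Y+\eta|Y|^2/n\big)$$
in $\Lambda_0$. Comparison with the trivial partition gives $\sum_Y\partial Y\le\eta n$. Refining by a set $U$ raises $\sum_Y\partial Y$ by at most $2\partial U$. Minimality therefore gives
$$\sum_{Y\in\mathcal P}|Y\cap U_j|\,|Y\setminus U_j|\le\frac{n\,\partial U_j}{\eta}\le\frac{\eta^2n^2}{8}.\tag{6}$$

Call $Y$ *large* if $|Y|\ge\eta n$. For a large part, (6) excludes $|Y\setminus U_j|\in[|Y|/4,3|Y|/4]$. This quantity starts at zero and changes by at most $\kappa D\le\eta n/4$ per step, so it stays below $|Y|/4$. Using (6) again, the large parts contain at most $\eta n$ points outside $U_J$ in total.

Take an optimal modularity partition of $\Lambda_J$, and partition $\Lambda_0$ as follows:

- on the sheets of large parts that lie in $U_J$, pull the partition back through $F_J$;
- put the remaining sheets of large parts in one new class;
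- make the sheets of each small part a new class.

All sheets have equal volume. Each new class has volume fraction at most $\eta$, so $\sum_cp_c^2$ increases by at most $\eta$. Every additional cut edge joins different parts of $\mathcal P$, meets the exceptional sheets, or is not preserved by $F_J$. There are at most $\kappa\eta n$ such edges. Thus $Q(\Lambda_0)\ge Q(\Lambda_J)-\kappa\eta$. Reversing the path gives the other inequality. □

## C PROOF OF THEOREM 1

### C.1 Construction

Number the vertices of $B$ as $1,\dots,\nu$. Put $p=\nu+1$ and $b_i=pM+p^{i+1}+i$. Fix an integer $M$ so large that $b_i<2b_j$ for all $i,j$ and, for nonnegative integers $c_j,c_j'$,
$$\sum_jc_j<p\ \text{ and }\ \sum_jc_j(b_j-p)=\sum_jc_j'(b_j-p)\quad\Longrightarrow\quad c=c'.\tag{7}$$
To see that this is possible, note that large $M$ forces $\sum c_j=\sum c_j'$. Since $\sum_jjc_j<p^2$, the $c_j$ can then be read from the base-$p$ digits of $\sum_jc_j(p^{j+1}+j)$.

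We choose further parameters in the following order, each sufficiently large given its predecessors: integers $k$ and $R$, an irrational $L\ge R^3$, an integer $Z$, and $n$. **In this appendix, $\kappa$ is independent of all five.** The symbol $o(1)$ refers to $Z\to\infty$.

The aim is for every vertex $v$ to have mean neighbour degree close to
$$(1-1/R)\,d_v+Z.\tag{8}$$

**Low vertices.** These come in $2\nu$ *kinds*.

- There are $n$ *core* vertices of kind $i$, of degree $b_i$. Each has one core neighbour of every kind adjacent to $i$ in $B$, and one anchor of kind $i$. Its other neighbours are pads of kind $i'$.
- A *pad* of kind $i'$ has degree $b_{i'}=p$. It has $p-1$ core neighbours of kind $i$ and one anchor of kind $i'$.

For a kind $\alpha$, let $s_\alpha$ be the resulting degree sum of the low neighbours of a low vertex of that kind.

**Anchors.** An anchor of kind $\alpha$ has degree $a_\alpha=b_\alpha(b_\alpha+Z)-s_\alpha$. Every low vertex then has mean neighbour degree exactly $d_v+Z$, which is within $\kappa/R$ of (8).

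Write $a=a_\alpha$, $b=b_\alpha$ and $h=\lfloor LZ\rfloor$. The anchor is joined to $u$ low vertices of kind $\alpha$, to $t$ *hubs* of degree $h$, and to $a-u-t$ anchors of its own kind. Its mean neighbour degree is within $o(1)$ of (8) provided
$$u=\frac{t(h-a)-a(Z-a/R)}{a-b}+o(1).$$
The slope in $t$ tends to the irrational number $L/b-1$. So, for any fixed accuracy and all large $Z$, every window of integers $t$ of a suitable bounded length contains one for which the fraction is that close to an integer. We can therefore choose positive integers $u=(1/2+o(1))a$ and $t\le\kappa a/L$ as required.

**Hubs.** A hub of kind $\alpha$ is joined to $j$ anchors of kind $\alpha$ and to $h-j$ hubs of any kind, where $j$ is the integer nearest to $h(h/R-Z)/(h-a)$. Then $h/(2R)\le j\le2h/R$, and the mean neighbour degree is within 1 of (8).

**Sizes.** These incidences determine all class sizes as rational multiples of $n$. There are at most $\kappa n/Z$ anchors and hubs, and at most $\kappa n/L$ anchor–hub edges. The hubs have volume at most $\kappa nR/L\le\kappa n/R^2$. Both $N$ and $m$ lie between $n$ and $\kappa n$.

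**The frame.** We fix all edges other than core–core edges once and for all. Split each kind of low vertex and of anchor evenly into $k$ blocks.

- Place core–pad and low–anchor edges within blocks.
- On all anchors of each kind, place an $\lceil a/(8k)\rceil$-regular graph with $\lambda_2\ge1/2$. Place the remaining anchor–anchor edges within blocks.
- On all hubs, place an $\lceil h/4\rceil$-regular graph with $\lambda_2\ge1/2$. Place the remaining edges at hubs arbitrarily, subject to the prescribed incidences.

This is possible for all large multiples $n$ of some $n_0$. The expanders exist because random $d$-regular graphs have $\lambda_2\ge1-2\sqrt{d-1}/d-\delta$ with high probability, for each fixed $\delta>0$ (Friedman, 2008). For the other edges, pair the stubs and switch away loops and repeated edges, which is possible since degrees are bounded and classes are large.

For an exact lift $\Lambda$ of $B$ on the core vertices, let $G(\Lambda)$ be the frame together with $\Lambda$. Let $G^\star$ be the case where $\Lambda$ consists of $n$ disjoint copies of $B$, each inside a block.

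No triangle of $G(\Lambda)$ contains a pad, and none contains both a low vertex and an anchor. Hence all the graphs $G(\Lambda)$ have the same $C$. They also have the same joint degree matrix, and so the same $r$.

### C.2 The slack is small

Use the notation of §6.1, and write $\|f\|^2=\rho n$. Anchors and low vertices each have volume at least $n$, and their degrees differ by at least $Z$. Hence $\rho\ge Z^2/\kappa$. The number $\rho$ does not depend on $n$. Set
$$\varepsilon=\frac1{\rho\sqrt R}.$$

**Lemma 5.** *Every $G(\Lambda)$ has $\tau\le\varepsilon/4$ and $\lambda_2\ge2\varepsilon$.*

*Proof.* We first bound the third Laplacian eigenvalue $\lambda_3$. For a function $g$, let $\mathcal E=\sum_{vw\in E}(g(v)-g(w))^2$, and let $g_\alpha$ be its mean on the anchors of kind $\alpha$.

The expander on those anchors gives $\sum a_\alpha(g(v)-g_\alpha)^2\le16k\mathcal E$. Each low vertex of kind $\alpha$ is adjacent to one of them, so $\sum(g(v)-g_\alpha)^2\le34k\mathcal E$ over these low vertices. Two adjacent low kinds $\alpha,\beta$ are joined by at least $n$ edges, which gives $n(g_\alpha-g_\beta)^2\le\kappa k\mathcal E$. Since the kinds form a connected graph,
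$$\sum_{v\text{ not a hub}}d_v(g(v)-g_1)^2\le\kappa k\mathcal E.$$
The expander on the hubs gives the same bound there, about the hub mean. Thus $\|g\|^2\le\kappa k\mathcal E$ whenever $g$ is orthogonal to the indicators of the hubs and of the non-hubs. It follows that $\lambda_3\ge1/(\kappa k)\ge3/R$.

The errors in (8) are at most $\kappa/R$ on low vertices, $o(1)$ on anchors, and 1 on hubs. Their squared norm is therefore at most $\kappa n/R^2$. Projecting away from the constants gives
$$\|(P-r)f\|^2\le\|(P-(1-1/R))f\|^2\le\kappa n/R^2.$$
In particular $|r-(1-1/R)|\le\kappa/(R\sqrt\rho)\le1/(2R)$, so $r-(1-\lambda_3)\ge1/R$.

The operator $(P-(1-\lambda_2))(P-(1-\lambda_3))$ is positive semidefinite. Evaluating it at $f$ gives Temple's inequality,
$$\tau\,\big(r-(1-\lambda_3)\big)\|f\|^2\le\|(P-r)f\|^2.$$
Hence $\tau\le\kappa/(R\rho)\le\varepsilon/4$. Finally, $\lambda_2=1-r-\tau\ge1/(2R)-\varepsilon/4\ge2\varepsilon$ for large $Z$. □

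Consequently every $G(\Lambda)$ lies in $\mathcal B$, with $\lambda_2$ within $\varepsilon/4$ of $\lambda_2(G^\star)$, and every graph in $\mathcal B$ has $\lambda_2\ge\varepsilon$.

### C.3 Every graph in the band contains an approximate lift

The core vertices and their kinds are identified by their degrees. For $H\in\mathcal B$, let $H_0$ be the subgraph induced on the core, coloured by kind.

**Lemma 6.** *For every $H\in\mathcal B$, at most $\kappa n/\sqrt R$ vertices of $H_0$ are unsound.*

*Proof.* We have $\tau(H)\le3\varepsilon$ and $|\lambda_2(H)-\lambda_2(G^\star)|\le\varepsilon$. Applying Lemma 1 to both graphs gives
$$\|P_Hf-P_{G^\star}f\|^2\le25\varepsilon\|f\|^2=25n/\sqrt R.$$
Call a low vertex $v$ *balanced* if the degrees of its neighbours in $H$ sum to $d_v(d_v+Z)$. These sums are integers, so each unbalanced low vertex contributes at least $1/d_v$ to the left side. At most $\kappa n/\sqrt R$ low vertices are therefore unbalanced.

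A balanced vertex $v$ has no hub neighbour, since $h$ is too large. Comparing the coefficients of the large parameter $Z$, the kinds $\alpha$ of its anchor neighbours satisfy $\sum b_\alpha=d_v$.

- Suppose $v$ is a pad. It then has exactly one anchor, of some kind $i'$. Its $p-1$ low neighbours have degree sum $s_{i'}=(p-1)b_i$. By (7), they are all core vertices of kind $i$.
- Suppose $v$ is a core vertex of kind $i$. Since $b_i<2\min_jb_j$, it has at most one anchor of a core kind. Reduction modulo $p$ shows that it has exactly one, of kind $i$, and hence no other anchor. Its $b_i-1$ low neighbours have degree sum $s_i$. By (7), it has one core neighbour of each kind adjacent to $i$, and no other core neighbours.

Call a low vertex *good* if it and all its low neighbours are balanced. All but $\kappa n/\sqrt R$ low vertices are good. By the two cases above, a good pad lies in no triangle, and every triangle at a good core vertex lies in $H_0$. Such a core vertex has at most as many triangles as its kind has in $B$, with equality exactly when it is sound.

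Let $z$ count the good but unsound core vertices. Compare local clustering in $H$ and $G^\star$ vertex by vertex, bounding the gain by 1 at anchors, at hubs, and at low vertices that are not good. This gives
$$-\varepsilon N\le N\big(C(H)-C(G^\star)\big)\le-z/\kappa+\kappa n/\sqrt R+\kappa n/Z.$$
Hence $z\le\kappa n/\sqrt R$. □

### C.4 Conclusion

By Lemmas 6 and 2, an $\varepsilon$-linking sequence in $\mathcal B$ yields a $D$-path of lifts of $B$ with $D=\kappa n/\sqrt R$. Each lift is within distance $D$ of the corresponding core, and equals it when that core is an exact lift. For large $R$, Proposition 1 applies.

**Parts (i) and (ii).** Take the connected exact lifts $\Lambda$ from Lemma 3. Graph isomorphisms preserve the core and its colours, so Proposition 1(a) shows that the graphs $G(\Lambda)$ are $\varepsilon$-separated. The metrics $Q$ and $\langle\ell\rangle$ take polynomially many values, and $\lambda_2$ lies in one of $2N$ intervals of length $1/N$. Let $\mathcal F$ be the largest class under these three statistics. The polynomial loss does not affect the stated size.

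**Part (iii).** Let $H$ be linked to $G(\Lambda)\in\mathcal F$. By Proposition 1(a), its core contains all but $\kappa D$ edges of a copy of $\Lambda$. Consider any partition of $H$.

If one class contains more than half of the core, its volume fraction is at least $1/\kappa$. Otherwise, (4) shows that at least $n/\kappa-\kappa D$ edges are cut. For large $R$, both cases give $Q(H)\le1-2c$, where $c>0$ is independent of $k,R,L,Z,n$.

Partitioning $G^\star$ into its $k$ blocks and the hubs gives $Q(G^\star)\ge1-\kappa/k$. Choose $k$ so that this is at least $1-c$. Decreasing $c$ if necessary for (i) completes the proof. □

## D PROOF OF THEOREM 2

### D.1 Construction

Number the triangles of $B$ by $\sigma=1,2,\dots$. Let $q$ be an integer exceeding the maximum degree of $B$, and put $w_\sigma=q(M+2^\sigma)$ for a new large integer $M$. For each $\sigma$, add:

- one *tag*, adjacent to the three vertices of $\sigma$;
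- $w_\sigma-1$ *probes*, each adjacent to those three vertices and to the tag.

Call the result $B^+$, and root it at a vertex of $B$. Each new vertex is attached along a clique, so the fundamental group is still $\Gamma$.

Probes have degree 4, and tag $\sigma$ has degree $w_\sigma+2$. A *core* vertex $i\in V(B)$ has degree $\deg_B(i)+L_i$, where $L_i=\sum_{\sigma\ni i}w_\sigma$. By the properties of $B$, all non-probe degrees are distinct when $M$ is large.

In any $G\in\mathcal J_n$, the non-probe vertices are therefore coloured by their degrees. Two such colours are joined by exactly $n$ edges if they are adjacent in $B^+$, and by none otherwise. No two probes are adjacent.

### D.2 Clustering forces a lift

**Lemma 7.** *For large $M$, every $G\in\mathcal J_n$ has $C(G)\le C^\star$. Moreover, its colouring extends to the probes, with $n$ vertices per colour of $B^+$, so that at most $\kappa N(C^\star-C(G))$ vertices are unsound. Outside a set of that size, the colour of a vertex is determined by its vertex-labelled neighbourhood of radius 3.*

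*Proof.* Constants in $O(\cdot)$ are independent of $M$. Call a probe *closed* if its four neighbours form a clique. Since $B$ is $K_4$-free, these neighbours are then one tag of some colour $\sigma$ and one core vertex of each colour in $\sigma$. Let $x$ be the number of probes that are not closed.

Between two adjacent non-probe colours, the mean number of neighbours is one. A vertex has a *miss* for each such colour in which it has no neighbour, and a unit of *surplus* for each neighbour beyond the first in a colour. In every class, total misses equal total surplus.

*Step 1: tags.* Suppose $t$ tags have a miss. The surplus at tags is at most $3t$, so these tags have at most $6t$ core edges. None of their probes is closed. Counting their degrees gives $Mt\le6t+4x$, so $t=O(x/M)$.

Call a tag *regular* if it has no miss and no surplus. There are $O(x/M)$ irregular tags, and they have $O(x/M)$ core edges in total.

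*Step 2: core vertices.* The *load* of a core vertex $v$ of colour $i$ is the sum of $w_\sigma$ over its tag neighbours. The mean load in this colour is $L_i$.

If a regular tag is adjacent to $v$, then so are all its closed probes. Different tags have different closed probes. Hence
$$\operatorname{load}(v)\le d_v+\operatorname{err}(v)<L_i+q+\operatorname{err}(v).$$
Here $\operatorname{err}(v)$ is a sum over the tags adjacent to $v$: a regular tag contributes its number of non-closed probes, and an irregular tag contributes $w_\sigma$. By Step 1, $\sum_v\operatorname{err}(v)=O(x)$.

Loads and $L_i$ are multiples of $q$, so $\operatorname{load}(v)-L_i\le q\operatorname{err}(v)$. The total overload is thus $O(x)$, and it equals the total underload. All but $O(x)$ core vertices therefore have zero error and load exactly $L_i$.

Suppose such a vertex has $c_\sigma$ tags of colour $\sigma$. Then
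$$\sum_{\sigma\ni i}c_\sigma(M+2^\sigma)=\sum_{\sigma\ni i}(M+2^\sigma).$$
Large $M$ forces the two sides to have equally many terms. The binary expansion is the unique representation of an integer by the fewest powers of two, so every $c_\sigma=1$. The probes of these tags are closed, and every edge of $B$ lies in a triangle, so the vertex has no miss. The total number of misses, and hence the total surplus, is $O(x)$.

*Step 3: clustering.* Give a triangle the weight $\sum_v\binom{d_v}{2}^{-1}$, summed over its vertices. The total weight is $NC(G)$.

The triangles at a closed probe with tag colour $\sigma$ have a fixed total weight, which is at least 1. There are at most $n(w_\sigma-1)$ such probes, the number present in $n$ copies of $B^+$. The triangles at any other probe weigh at most $5/6+O(M^{-2})\le0.9$. Relative to $n$ copies of $B^+$, triangles containing probes therefore lose weight at least $x/10$.

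For triangles without probes, delete $O(x)$ edges to remove all surplus. Each deleted edge lies in $O(M)$ such triangles, each of weight $O(M^{-2})$. At most $n$ triangles then remain over each probe-free triangle of $B^+$. Altogether,
$$NC(G)\le NC^\star-x/10+O(x/M).$$
Fix $M$ so large that $x\le20N(C^\star-C(G))$. From here on, $\kappa$ may depend on $M$.

*Step 4: colouring.* At each regular tag whose probes are all closed, assign those probes the corresponding probe colours of $B^+$, in increasing order of vertex label. Colour the remaining probes, of which there are at most $\kappa x$, arbitrarily subject to using each colour $n$ times.

Call these remaining probes *faulty*, together with all vertices that have a miss or surplus. A vertex with no faulty vertex within distance 2 has exactly one neighbour of each adjacent colour. It also lies in a lift of every $K_5$ of $B^+$ containing its colour. Every triangle of $B^+$ lies in a $K_5$, and edges between non-faulty vertices respect the colouring, so the vertex is sound. At most $\kappa x$ vertices are therefore unsound. □

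### D.3 Conclusion

By Lemmas 7 and 2, each graph in $\mathcal B$ is within distance $\kappa\varepsilon N$ of a lift of $B^+$ with defect at most $\kappa\varepsilon N$. Consecutive graphs in an $\varepsilon$-linking sequence have colourings that differ at no more than $\kappa\varepsilon N$ vertices. Their lifts therefore form a $D$-path with $D=\kappa\varepsilon n$.

A graph and its lift have the same degrees, so their modularities differ by at most $\operatorname{dist}/m\le\kappa\varepsilon$. Proposition 1(b) now gives (i).

If $C(G)=C^\star$, then $G$ is itself an exact lift. When it is connected, (4) and Cheeger's inequality give $\lambda_2(G)\ge1/\kappa$, and Proposition 1(a) gives the rest of (ii).

For (iii), take the exact lifts of $B^+$ given by Lemma 3. The action of an exact lift is determined by its core, whose colours are preserved by graph isomorphisms. Proposition 1(a) therefore shows that these lifts are $\varepsilon$-separated. By the last claim of Lemma 3, once $n$ is large, all their balls of radius $d$ agree with the corresponding balls in the universal cover of the triangle complex of $B^+$. They consequently lie in one $d$K ensemble. □
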